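\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\diag}{\mathrm{diag}}

\title{On the Minimax Optimality of $\alpha$-Posteriors under Misspecification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare $\alpha$-posteriors with all other ways of turning a sample into a distribution on the parameter. Performance is measured by the Kullback--Leibler (KL) divergence from the true posterior, and the true model is any conditionally i.i.d.\ model within average KL divergence $\kappa$ of the working one. In every dominated model with finite expected information, at every sample size and every $\kappa$, $\alpha$-posteriors with a reweighted prior secure at least a fraction $(\sqrt5-1)/2$ of the largest improvement over the prior that any procedure can guarantee. The fraction tends to one when misspecification dominates sampling error, but cannot be replaced by one in general. In regular $p$-dimensional models with $1/n\lesssim\kappa\to0$, the usual $\alpha$-posterior with $\alpha=p/(p+2n\kappa)$ is minimax up to $o(1)$, the cost of misspecification is $\frac p2\log(1+2n\kappa/p)$, and every asymptotically minimax procedure merges with this $\alpha$-posterior in total variation. Mean-field approximations fall short by an explicit amount. When $\kappa$ may have one of several orders of magnitude, no data-driven tuning improves on averaging $\alpha$-posteriors with weights fixed in advance.
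\end{abstract}

\section{Introduction}

Raising the likelihood to a power $\alpha<1$ is a simple and widely used protection against misspecification in Bayesian analysis \citep{GvO17,HW17,MD19,BPY19}. \citet{AMRV22} gave a quantitative reason for it. Following \citet{Gus01}, they score a reported distribution by its KL divergence from the true posterior. After replacing all posteriors by Gaussian limits, they find that this divergence grows linearly with the misspecification for the ordinary posterior, and logarithmically for a well-tuned $\alpha$-posterior.

That analysis compares $\alpha$-posteriors and their variational approximations with one another. Many other robust posteriors have been proposed, based on sandwich covariances \citep{Mul13}, on other loss functions \citep{BHW16}, or on robust tests \citep{BB20}. Some of them use the fact that the observations are a random sample even when the model is wrong, so that the data can reveal how it is wrong. A fixed power ignores this information. How much does one lose by tempering instead of using the best possible procedure?

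We show that one loses little in any model, and asymptotically nothing in regular ones. We let the true model range over a nonparametric KL neighborhood of the working model, and call the \emph{gain} of a procedure the amount by which it is closer than the prior to the true posterior.

The first result holds in finite samples, with no smoothness, identifiability or dimension conditions. Suppose that some procedure has a lower bound on its gain, valid at every parameter value and for every sampling distribution, which degrades linearly with the KL misspecification. Then an $\alpha$-posterior with a reweighted prior satisfies essentially the same bound multiplied by a factor of at least $(\sqrt5-1)/2\approx0.618$ (Theorem~\ref{t1}). Hence $\alpha$-posteriors are always minimax within this factor (Theorem~\ref{t2}). For a neighborhood of fixed size the factor tends to one as $n\to\infty$. If the neighborhood also allows the prior to be wrong, no reweighting is needed.

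The second result is sharp. In regular parametric models, the usual $\alpha$-posterior with $\alpha=p/(p+2n\kappa)$ is minimax up to an additive $o(1)$, and it is asymptotically the only such procedure (Theorem~\ref{t3}). This holds for the gain. It also holds for the exact KL divergence from the true posterior, among true models that are no more informative than the working one. So the logarithmic law of \citet{AMRV22} is a limit that no method can beat. Without some restriction on the true model, the ordinary posterior is exactly minimax for the divergence itself (Proposition~\ref{p1}).

The final result addresses the choice of $\alpha$ when $\kappa$ is unknown, which \citet{AMRV22} leave open. We determine exactly which losses are simultaneously attainable at finitely many levels of different orders of magnitude. All of them are attained by mixtures of $\alpha$-posteriors whose weights do not depend on the data (Theorem~\ref{t4}).

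\subsection{Related Work}

Most theory for $\alpha$-posteriors describes their behavior: concentration \citep{Zha06,BPY19,AR20}, asymptotic normality for fixed or data-driven powers \citep{AMRV22,RAR26}, and prediction \citep{MFFK24}. \citet{MD19} obtain a power posterior as an approximation to conditioning on a KL neighborhood of the data.

The closest optimality result is that of \citet{AINMC26}. They use the same payoff as we do, in the robust Bayes framework of \citet{GD04}, but let nature choose an \emph{arbitrary} joint law of the parameter and the whole data set in a KL ball. Their game has a closed-form solution in terms of Sibson's information, and the worst-case posterior is an $\alpha$-posterior. A related identity shows that tilted posteriors minimize the $\alpha$-loss \citep{LKSC19}. \citet{ALS26} also perturb the law of the whole sample, and prove a local asymptotic minimax theorem for point estimation.

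A ball of arbitrary joint laws contains our neighborhoods. It therefore yields guarantees for $\alpha$-posteriors, but no bound on what other procedures can achieve from a random sample. Such bounds are our main contribution. The two problems also have different answers: with i.i.d.\ sampling the optimal power is different, and exact optimality of tempering can fail (Section~\ref{s5}).

Several classical ideas enter the proofs. The iteration in Theorem~\ref{t1}(ii) is modeled on Gagliardo's converse to the Schur test \citep{Gag65}. Factoring a joint density into predictive densities is standard in the study of cumulative risk \citep{HO97}. The least favorable models in Theorem~\ref{t3} are suggested by the fact that Gaussian noise is the worst additive noise \citep{DC01}. Their analysis adapts the convolution inequality of \citet{Sta59} and the entropic van Trees inequality of \citet{Efr79}. Under correct specification, the expansion of the expected information that we use is due to \citet{CB94}.

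\subsection{Organization}

Section~\ref{s2} sets up the decision problem. Section~\ref{s3} treats general models and Section~\ref{s4} regular ones. Section~\ref{s5} works out Gaussian examples, and Section~\ref{s6} discusses limitations. The theorems are proved in Appendix~\ref{aA}, the examples in Appendix~\ref{aB}, and the lemmas in Appendix~\ref{aC}.

\section{Notation and General Framework}\label{s2}

\subsection{Notation and Definitions}

The parameter space $\Theta$ and the sample space $\mathcal X$ are standard Borel spaces with $\sigma$-finite measures $d\theta$ and $dx$. Densities are jointly measurable in all their arguments. For a density $g$ on $\mathcal X$, $g^n$ is the product density on $\mathcal X^n$. We write $\KL(\cdot\|\cdot)$ for the KL divergence, $d_{\rm TV}$ for total variation, $H(g,g')\equiv\|\sqrt g-\sqrt{g'}\|_2$ for the Hellinger distance, and $|V|$ for the absolute determinant of a matrix. An expectation with infinite negative part is $-\infty$. We often use the Donsker--Varadhan inequality
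\begin{equation}\label{DV}
\E_Pu\le\KL(P\|Q)+\log\E_Qe^u .
\end{equation}

\subsection{Statistical Model}

Under the \emph{working model} $F$, the parameter $\theta$ has prior density $\pi$, and $X^n=(X_1,\dots,X_n)$ is i.i.d.\ with density $f_\theta$ given $\theta$. As in \citet{Gus01} and \citet{AMRV22}, a \emph{true model} $G$ has an additional parameter $\gamma$, and $\theta$ keeps its meaning. Thus $G$ consists of a prior for $(\theta,\gamma)$, with $\gamma$ in an arbitrary standard Borel space, and of densities $g_{\theta,\gamma}$ from which $X^n$ is an i.i.d.\ sample. Let $\pi^*$ be the prior of $\theta$ under $G$, and $\pi_n^*(\cdot\,|\,X^n)$ its posterior. The size of the misspecification is
\[
d(G)\equiv\E_G\,\KL(g_{\theta,\gamma}\|f_\theta).
\]
We consider two neighborhoods of $F$:
\[
\cG(\kappa)\equiv\{G:\pi^*=\pi,\ d(G)\le\kappa\},\qquad
\overline\cG(\kappa)\equiv\{G:\KL(\pi^*\|\pi)+n\,d(G)\le n\kappa\}.
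\]
In the first only the likelihood is in doubt, and in the second the prior is too. Since $d(G)$ is an average, both contain models that are always slightly wrong and models that are badly wrong with small probability.

\subsection{$\alpha$-posteriors and Other Reports}

A \emph{report} is any data-dependent probability density $q(\theta\,|\,X^n)$. The $\alpha$-posterior with prior $\nu$ is the report
\[
\pi^\nu_{n,\alpha}(\theta\,|\,X^n)\equiv\frac{f_\theta^n(X^n)^\alpha\,\nu(\theta)}{\int f_{t}^n(X^n)^\alpha\,\nu(t)\,dt}.
\]
We allow any $\nu$, proper or not, for which the denominator is positive and finite $F$-almost surely. We drop the superscript when $\nu=\pi$.

The risk of a report and the expected information of a true model are
\[
r_n(q,G)\equiv\E_G\,\KL\big(\pi^*_n(\cdot\,|\,X^n)\,\|\,q(\cdot\,|\,X^n)\big),\qquad I_n(G)\equiv r_n(\pi,G).
\]
Let $\ell_q(\theta,X^n)\equiv\log\{q(\theta\,|\,X^n)/\pi(\theta)\}$. The \emph{gain} of $q$ is $S_n(q,G)\equiv\E_G\,\ell_q(\theta,X^n)$. If $I_n(G)<\infty$, the positive part of $\ell_q$ is integrable and
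\begin{equation}\label{gain}
S_n(q,G)=I_n(G)-r_n(q,G).
\end{equation}
So gain and risk rank reports identically under each true model. The guaranteed gain of $q$, and the best guaranteed gain, are
\[
W_n(q,\kappa)\equiv\inf_{G\in\cG(\kappa)}S_n(q,G),\qquad W_n(\kappa)\equiv\sup_qW_n(q,\kappa).
\]
We define $\overline W_n$ in the same way from $\overline\cG(\kappa)$.

\section{Optimality of $\alpha$-posteriors in General Models}\label{s3}

\subsection{Replacing a Robust Report by an $\alpha$-posterior}

Let $s:\Theta\to\R$ be measurable and $a>0$. We say that $q$ \emph{has the guarantee} $(s,a)$ if, for $\pi$-almost every $\theta$,
\begin{equation}\label{guar}
\E_{g^n}\,\ell_q(\theta,X^n)\ \ge\ s(\theta)-a\,n\,\KL(g\|f_\theta)\qquad\text{for all $g$ with }\KL(g\|f_\theta)<\infty .
\end{equation}
This is a frequentist property. It is the i.i.d.\ form of the multiplier criterion of \citet{HS01}. The function $s$ measures performance when the model is right, and $a$ measures sensitivity to misspecification.

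\begin{theorem}\label{t1}
Suppose that some report has the guarantee $(s,a)$. Let $c_1\equiv1/(1+a)$ and $c_2\equiv(1+a)/(2+a)$.
\begin{enumerate}
\item[(i)] The $\alpha$-posterior with $\alpha=a/(1+a)$ and prior $\nu=e^{c_1s}\pi$ has the guarantee $(c_1s,\,c_1a)$.
\item[(ii)] For every $\varepsilon>0$ there is a prior $\nu$ such that the $\alpha$-posterior with $\alpha=a/(2+a)$ has the guarantee $(c_2s-\varepsilon,\,c_2a)$.
\end{enumerate}
\end{theorem}

In words, the whole right side of \eqref{guar} is multiplied by $c_1$ or $c_2$, at all $\theta$ and $g$ at once. The larger of the two factors is at least $(\sqrt5-1)/2$, and it tends to one both as $a\to0$ and as $a\to\infty$. Thus $\alpha$-posteriors form a complete class of robust reports, up to this factor. If we write $a=n_0/n$, the power in (i) is $n_0/(n_0+n)$, the one proposed by \citet{MD19}.

The reason is as follows. Fix any density $m$. At each $\theta$, nature can move $f_\theta$ toward $m$, and a sample from $m$ says nothing about $\theta$. Its best compromise is the density proportional to $f_\theta^\alpha m^{1-\alpha}$ with $\alpha=a/(1+a)$. A report has only unit mass to distribute, and this forces
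\begin{equation}\label{kraft}
\int e^{s(\theta)}\Big(\int f_\theta^\alpha m^{1-\alpha}dx\Big)^{n(1+a)}\pi(\theta)\,d\theta\le1\qquad\text{for every density }m .
\end{equation}
The original report no longer appears in \eqref{kraft}, while the tempered likelihood does. The inequality bounds the normalizing constant of an $\alpha$-posterior under every i.i.d.\ law, which gives (i). For (ii), we extend the bound to dependent laws on $\mathcal X^n$ and obtain the prior as a fixed point.

\subsection{Minimax Optimality up to a Universal Factor}

\begin{theorem}\label{t2}
Suppose that $I_n(F)<\infty$. For $\kappa>0$ let
\[
c_n(\kappa)\equiv\max\Big\{\frac{\sqrt5-1}2,\ \frac{n\kappa}{n\kappa+I_n(F)}\Big\}.
\]
Then
\[
\text{(i)}\ \ \sup_{0<\alpha<1}\ \sup_\nu\,W_n(\pi^\nu_{n,\alpha},\kappa)\ge c_n(\kappa)\,W_n(\kappa),\qquad
\text{(ii)}\ \ \sup_{0<\alpha<1}\overline W_n(\pi_{n,\alpha},\kappa)\ge c_n(\kappa)\,\overline W_n(\kappa).
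\]
\end{theorem}

The theorem covers mixtures, neural networks, sparse models and nonparametric priors alike. The competing report may estimate $\alpha$, test the model, or fit a larger one. Part (ii) concerns the $\alpha$-posterior exactly as it is used in practice.

The ratio $I_n(F)/n$ is the average KL prediction error of Bayes' rule when the model is right. Tempering is therefore fully efficient, to first order, once $\kappa$ is large compared with this statistical error. For a fixed model with $I_1(F)<\infty$ and a fixed $\kappa$, this always happens eventually. Indeed, if $X_0$ is a further observation and $I(\cdot\,;\cdot)$ is mutual information, then $I_{n+1}(F)-I_n(F)=I(\theta;X_0)-I(X^n;X_0)$. This tends to zero because the infinite sample determines $f_\theta$. Hence $I_n(F)=o(n)$ and $c_n(\kappa)\to1$.

\section{Misspecification Robustness Analysis in Regular Models}\label{s4}

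We now look for exact constants, for the risk $r_n$ as well as for the gain. The worst-case risk requires some restriction on the true model, for the following reason.

\begin{proposition}\label{p1}
If $\pi$ and all $f_\theta$ are non-atomic, then $\inf_q\sup_{G\in\cG(\kappa)}r_n(q,G)=n\kappa$ for all $n$ and $\kappa$, and the ordinary posterior $\pi_{n,1}$ attains the infimum.
\end{proposition}

The true models in the proof oscillate rapidly in $\theta$. They carry extra information about $\theta$ that cannot be used without knowing them. Their risk reflects a missed opportunity, and not harm caused by the misspecification. \citet{AMRV22} exclude such models by assuming that the true posterior is asymptotically normal. We only bound the information, and set
\[
R_n(q,\kappa,\delta)\equiv\sup\{r_n(q,G):G\in\cG(\kappa),\ I_n(G)\le I_n(F)+\delta\}.
\]

\begin{assumption}\label{A1}
The set $\Theta\subseteq\R^p$ is open and $d\theta$ is Lebesgue measure. The map $\theta\mapsto\sqrt{f_\theta}$ is injective and continuously differentiable into $L^2(dx)$, with positive definite Fisher information $V_\theta$. Uniformly on compact sets, $\KL(f_{\theta+b}\|f_\theta)=\frac12b^\top V_\theta b+o(\|b\|^2)$. The function $\sqrt\pi$ is continuously differentiable with compact support in $\Theta$.
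\end{assumption}

\begin{theorem}\label{t3}
Let Assumption~\ref{A1} hold, and suppose that $\kappa_n\to0$ and $\liminf n\kappa_n>0$. Define
\[
\alpha_n\equiv\frac p{p+2n\kappa_n},\qquad L_n\equiv\frac p2\log\Big(1+\frac{2n\kappa_n}p\Big).
\]
The following statements hold whenever $\delta_n\to0$ sufficiently slowly.
\begin{enumerate}
\item[(i)] Both $W_n(\kappa_n)$ and $W_n(\pi_{n,\alpha_n},\kappa_n)$ equal $I_n(F)-L_n+o(1)$.
\item[(ii)] Both $\inf_qR_n(q,\kappa_n,\delta_n)$ and $R_n(\pi_{n,\alpha_n},\kappa_n,\delta_n)$ equal $L_n+o(1)$.
\item[(iii)] If reports $q_n$ attain the value in (i) or in (ii) up to $o(1)$, then
\[
\E_F\,d_{\rm TV}\big(q_n(\cdot\,|\,X^n),\,\pi_{n,\alpha_n}(\cdot\,|\,X^n)\big)\to0 .
\]
\item[(iv)] Reports with independent coordinates miss both values by at least $\Delta_{\rm MF}-o(1)$, where
\[
\Delta_{\rm MF}\equiv\frac12\int\log\Big(|V_\theta|\prod_{i=1}^p(V_\theta^{-1})_{ii}\Big)\pi(\theta)\,d\theta .
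\]
\end{enumerate}
\end{theorem}

The errors are additive and vanish even when $L_n\to\infty$. The theorem covers local misspecification, where $\alpha_n$ stays away from zero, and also neighborhoods that shrink arbitrarily slowly. The optimal power depends only on the dimension and on $n\kappa_n$.

By (i) and \eqref{gain}, uniformly over $G\in\cG(\kappa_n)$ with finite information,
\[
r_n(\pi_{n,\alpha_n},G)\le L_n+I_n(G)-I_n(F)+o(1).
\]
This is a logarithmic law for the exact divergence, with no smoothness assumed of the true model. The lower bounds use only smooth reparametrizations of the working model and their mixtures.

Part (iii) says that any asymptotically optimal method reproduces the $\alpha$-posterior when the working model is right. By Hadamard's inequality, $\Delta_{\rm MF}>0$ unless $V_\theta$ is diagonal on the support of $\pi$. Outside this case, no tuning makes a mean-field variational approximation minimax.

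Next suppose that the level of misspecification is unknown.

\begin{theorem}\label{t4}
Let Assumption~\ref{A1} hold and fix $k$. Let $\kappa_{n,1},\dots,\kappa_{n,k}$ each satisfy the conditions of Theorem~\ref{t3}, with $\kappa_{n,j}/\kappa_{n,j+1}\to0$. Let $D_{n,j}(q)\equiv W_n(\kappa_{n,j})-W_n(q,\kappa_{n,j})$. Every sequence of reports satisfies
\[
\limsup_{n\to\infty}\ \sum_{j=1}^ke^{-D_{n,j}(q_n)}\le1 .
\]
Conversely, let $\alpha_{n,j}\equiv p/(p+2n\kappa_{n,j})$. For any positive weights $\omega_j$ with sum one, the mixture $q_n=\sum_j\omega_j\pi_{n,\alpha_{n,j}}$ has $D_{n,j}(q_n)\le\log(1/\omega_j)+o(1)$ for all $j$.
\end{theorem}

The price of not knowing which of the $k$ levels applies is thus exactly $\log k$. The data cannot lower it, because the least favorable models at all levels give asymptotically the same law to the sample.

\section{Illustrative Examples}\label{s5}

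\subsection{Omitted Variables}

Let $X_i=(Y_i,U_i)$, and let the working model be $Y_i\,|\,U_i\sim\mathcal N(\theta^\top U_i,\sigma_u^2)$, with a known law for $U_i$. If $V=\E[U_iU_i^\top]/\sigma_u^2$ is finite and positive definite, the conditions on the likelihood in Assumption~\ref{A1} hold, and $\KL(f_{\theta+b}\|f_\theta)=\frac12b^\top Vb$.

Suppose that with probability $\epsilon_n$ omitted regressors shift the coefficient by $b\ne0$ while the error remains $\mathcal N(0,\sigma_u^2)$, and that $n\epsilon_n\to\epsilon\in(0,\infty)$. This true model has size $\kappa_n=\frac12\epsilon_nb^\top Vb$, and for this radius
\[
\alpha_n\to\frac p{p+\epsilon\,b^\top Vb},\qquad L_n\to\frac p2\log\Big(1+\frac{\epsilon\,b^\top Vb}p\Big).
\]
These are the formulas of \citet{AMRV22}, who optimize over $\alpha$ in this one scenario. By Theorem~\ref{t3}, the same power is minimax among all reports against all misspecifications of the same size.

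\subsection{An Exact Solution}\label{s52}

Let $f_\theta=\mathcal N(\theta,I_p)$, $\pi=\mathcal N(0,\tau^2I_p)$ and $n\ge2$. Put
\[
w\equiv\frac{2\kappa}p+\log\frac n{n-1},\qquad\text{and assume that}\quad w\Big(1-\frac w{\tau^2}\Big)\ge\frac1{n-1}.
\]
Then $W_n(\kappa)=\frac p2\log(\tau^2/w)$, and this value is attained by $\mathcal N(\bar X,wI_p)$. This is the $\alpha$-posterior with a flat prior and $\alpha=1/(nw)$, so tempering is exactly optimal here in every dimension.

For large $n$ the calibration is $n\kappa=\frac p2(\alpha^{-1}-1)$. If arbitrary joint laws were allowed, nature could inflate the variance of $\bar X$ by the factor $1/\alpha$ at the smaller KL cost $\frac p2(\alpha^{-1}-1+\log\alpha)$.

\subsection{The Factor in Theorem~\ref{t2}(i) Cannot Be One}\label{s53}

Let $n=p=2$, $f_\theta=\mathcal N(\theta,I_2)$ and $\pi=\mathcal N(0,\diag(4,9/4))$. Let $G^*$ be the true model with prior $\pi$ and
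\[
g_\theta=\mathcal N\big((\theta_1/2,\ \theta_2/3),\ \diag(2,3/2)\big),
\]
and let $\kappa=d(G^*)$. The optimal report is the posterior under $G^*$. It applies the power $1/4$ to the first coordinate and $2/9$ to the second, and $\sup_{\alpha,\nu}W_2(\pi^\nu_{2,\alpha},\kappa)<W_2(\kappa)$.

\section{Concluding Remarks and Discussion}\label{s6}

When both misspecification and inferential error are measured by KL divergence, tempering is close to the best possible response in every model. In regular models it is asymptotically the only optimal response.

The results have three main limitations. We do not claim that $(\sqrt5-1)/2$ is the best constant. The reweighted priors are constructed from the competing report, so Theorems~\ref{t1} and~\ref{t2}(i) identify a sufficient class of procedures and do not give an algorithm. Finally, Theorems~\ref{t3} and~\ref{t4} assume a fixed dimension and a compactly supported prior.

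The choice of neighborhood also matters. The power in \eqref{kraft} arises because the cheapest way to move $f_\theta$ toward $m$ in KL divergence is a geometric mixture. Contamination and Hellinger neighborhoods allow arbitrarily extreme outliers at bounded cost, and our theorems say nothing about them.

\appendix

\section{Proofs of Main Results}\label{aA}

\subsection{Proof of Theorem~\ref{t1}}

Let $q$ have the guarantee $(s,a)$. In this proof and the next, $\alpha\equiv a/(1+a)$, $\beta\equiv a/(2+a)$ and $A_m(\theta)\equiv\int f_\theta^\alpha m^{1-\alpha}dx$. The priors below are positive wherever $\pi$ is, so their normalizing constants are positive $F$-almost surely. They are finite almost everywhere by \eqref{Zb} and Lemma~\ref{l2}. We fix $\theta$ outside the resulting $\pi$-null sets, and $g$ with $\KL(g\|f_\theta)<\infty$.

\medskip\noindent\textbf{Part (i).} Let $Z\equiv\int(f_t^n)^\alpha e^{c_1s(t)}\pi(t)\,dt$. Since $c_1=1-\alpha$, Fubini's theorem, Jensen's inequality and Lemma~\ref{l1} give, for every density $m$,
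\begin{equation}\label{Zb}
\int Z\,(m^n)^{1-\alpha}dx^n=\int\big(e^sA_m^{n(1+a)}\big)^{1-\alpha}\pi\le1 .
\end{equation}
For $q'=\pi^\nu_{n,\alpha}$ we have
\begin{equation}\label{idA}
\ell_{q'}=c_1s(\theta)-\alpha\log\frac{g^n}{f_\theta^n}-\log\frac Z{(g^n)^\alpha}.
\end{equation}
By \eqref{Zb} the last ratio has mean at most one under $g^n$. Hence $\E_{g^n}\ell_{q'}\ge c_1s(\theta)-\alpha n\KL(g\|f_\theta)$, and $\alpha=c_1a$.

\medskip\noindent\textbf{Part (ii).} For a function $v\ge0$ on $\Theta$ define
\[
Z_v\equiv\int(f_t^n)^\beta\,v(t)^\beta e^{s(t)/(2+a)}\pi(t)\,dt,\qquad
\Phi v(\theta)\equiv\int Z_v(x^n)^{1/\beta}\,e^{\ell_q(\theta,x^n)}dx^n .
\]
The map $\Phi$ is monotone. Since $\int e^{\ell_q}\pi\,d\theta\le1$, Lemma~\ref{l2} gives $\int(\Phi v)\pi\le\int v\pi$.

Put $v_0\equiv1$ and $v_{j+1}\equiv1+e^{-\varepsilon}\Phi v_j$. This sequence increases, and $\int v_j\pi\le(1-e^{-\varepsilon})^{-1}$. By monotone convergence, its limit $v$ is integrable and satisfies $v=1+e^{-\varepsilon}\Phi v$. Let $\nu\equiv v^\beta e^{s/(2+a)}\pi$ and $q'=\pi^\nu_{n,\beta}$. Then
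\begin{equation}\label{idB}
\ell_{q'}=\beta\ell_q+\frac{s(\theta)}{2+a}-\beta\log\frac{g^n}{f^n_\theta}-\beta\log\frac{Z_v^{1/\beta}e^{\ell_q}}{v(\theta)\,g^n}.
\end{equation}
Under $g^n$ the last ratio has mean at most $\Phi v(\theta)/v(\theta)\le e^\varepsilon$. Applying \eqref{guar} to the first term, we obtain
\[
\E_{g^n}\ell_{q'}\ge\Big(\beta+\frac1{2+a}\Big)s(\theta)-\beta(1+a)\,n\KL(g\|f_\theta)-\beta\varepsilon .
\]
The two coefficients are $c_2$ and $c_2a$. \qed

\subsection{Proof of Theorem~\ref{t2}}

Let $\rho(G)\equiv\KL(\pi^*\|\pi)+n\,d(G)$. For part (i) we consider only models with $\pi^*=\pi$. The prior has gain zero, so it suffices to compete with a report $q$ whose guaranteed gain $\sigma$ is nonnegative.

\medskip\noindent\textbf{Step 1: a multiplier.} True models can be mixed by including the mixture label in $\gamma$. Under mixing $\rho$ is convex and $S_n(q,\cdot)$ is affine. Mixing with $F$ shows that the negative part of $\ell_q$ is integrable under every $G$ with $\rho(G)<\infty$.

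The function $t\mapsto\inf\{S_n(q,G):\rho(G)\le t\}$ is convex and nonincreasing. It is at most $I_n(F)$ at zero, and it equals $\sigma$ at $n\kappa$. So it has a subgradient $-a_0$ at $n\kappa$ with $0\le a_0\le I_n(F)/(n\kappa)$. Fix $\varepsilon>0$ and set $a\equiv a_0+\varepsilon$ and $y\equiv\sigma+a_0n\kappa$. Then
\begin{equation}\label{lag}
S_n(q,G)+a\rho(G)\ge y\qquad\text{whenever }\rho(G)<\infty .
\end{equation}

\medskip\noindent\textbf{Step 2: a guarantee.} For $g$ with $\KL(g\|f_\theta)<\infty$, let
\[
J(\theta,g)\equiv\E_{g^n}\ell_q(\theta,X^n)+an\KL(g\|f_\theta),\qquad s(\theta)\equiv\inf_gJ(\theta,g).
\]
The function $J$ is Borel when densities carry the $L^1$ topology. Hence $s$ is universally measurable, and for each $L$ there is a universally measurable selection $g_\theta$ with $J(\theta,g_\theta)\le\max\{s(\theta),-L\}+1/L$ \citep[Propositions 7.47 and 7.50]{BS78}. Both can be made Borel by changes on a $\pi$-null set. Note that $s(\theta)\le J(\theta,f_\theta)$, which is $\pi$-integrable.

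Let $\pi^*/\pi$ be bounded. Apply \eqref{lag} to the model with prior $\pi^*$ that uses $g_\theta$ where $\KL(g_\theta\|f_\theta)\le L'$ and $f_\theta$ elsewhere. Letting $L'\to\infty$ and then $L\to\infty$ gives
\begin{equation}\label{sint}
\int s\,\pi^*+a\KL(\pi^*\|\pi)\ge y .
\end{equation}
Taking $\pi^*=\pi$ shows that $s$ is integrable and $\int s\pi\ge y$. By construction, $q$ has the guarantee $(s,a)$.

\medskip\noindent\textbf{Step 3: part (i).} Under any $G\in\cG(\kappa)$, each term in \eqref{idA} and \eqref{idB} has an integrable negative part. We may therefore integrate the guarantees of Theorem~\ref{t1}. The better of the two $\alpha$-posteriors has guaranteed gain at least
\[
\max(c_1,c_2)\,\sigma-\varepsilon n\kappa-\varepsilon ,
\]
because $y-an\kappa=\sigma-\varepsilon n\kappa$. As $\varepsilon\to0$, the factor $\max(c_1,c_2)$ tends to a limit that is at least $c_n(\kappa)$.

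\medskip\noindent\textbf{Step 4: part (ii).} Take $\pi^*\propto\pi\min(e^{-s/a},L)$ in \eqref{sint} and let $L\to\infty$. This gives $\int e^{-s/a}\pi\le e^{-y/a}$. Let $G\in\overline\cG(\kappa)$, and write $g=g_{\theta,\gamma}$.

By H\"older's inequality and Lemma~\ref{l1},
\[
\int A_g^n\pi\le\Big(\int e^sA_g^{n(1+a)}\pi\Big)^{1-\alpha}\Big(\int e^{-s/a}\pi\Big)^\alpha\le e^{-c_1y}.
\]
The argument after \eqref{idA}, now with $\nu=\pi$, gives $S_n(\pi_{n,\alpha},G)\ge c_1(y-an\kappa)$.

Next take $v=e^{-s/a}$, so that $Z_v$ is the normalizing constant of $q'=\pi_{n,\beta}$. Then
\[
\ell_{q'}=\beta\ell_q-\beta\log\frac{\pi^*g^n}{\pi f_\theta^n}-\beta\log\frac{Z_v^{1/\beta}\,q}{\pi^*g^n}.
\]
By Lemma~\ref{l2}, the last ratio has mean at most $\int Z_v^{1/\beta}\le e^{-y/a}$ under $G$. Together with \eqref{lag}, this gives
\[
S_n(\pi_{n,\beta},G)\ge\beta\{y-a\rho(G)\}-\beta\rho(G)+\beta y/a\ge c_2(y-an\kappa).
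\]
Conclude as in Step 3. \qed

\subsection{Proof of Proposition~\ref{p1}}

By the chain rule and data processing, $r_n(\pi_{n,1},G)\le n\,d(G)$. It remains to prove the lower bound.

Identify $\Theta$ and $\mathcal X$ with Borel subsets of $\R$, and let $U$ and $U_\theta$ be the distribution functions of $\pi$ and $f_\theta$. Let $k$ be the function of period one that equals $e^\kappa\mathbf 1\{t<e^{-\kappa}\}$ on $[0,1)$. For an integer $m$ and $z\in[0,1)^{m\times m}$, let $G_z$ have prior $\pi$ and densities
\[
g_\theta(x)=f_\theta(x)\,k\big(z_{ij}+mU_\theta(x)\big),\qquad i=\lceil mU(\theta)\rceil,\quad j=\lceil mU_\theta(x)\rceil .
\]
Since $U_\theta$ is uniform under $f_\theta$, these are densities and $\KL(g_\theta\|f_\theta)=\kappa$. Let $B_z(\theta,X^n)\le e^{n\kappa}$ be the likelihood ratio of $G_z$ to $F$. The likelihood ratio of $X^n$ alone is $M_z\equiv\E_F[B_z\,|\,X^n]$, and
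\begin{equation}\label{rough}
r_n(q,G_z)=n\kappa-\E_F[M_z\log M_z]-\E_F\big[B_z\log(q/\pi_{n,1})\big].
\end{equation}

Draw the $z_{ij}$ independently and uniformly, and let $m\to\infty$. With $F$-probability tending to one, the $n$ indices $j$ are distinct, and then $\bar B\equiv\E_zB_z=1$. By \eqref{DV} and bounded convergence,
\[
\E_F[\bar B\log(q/\pi_{n,1})]\le\E_F[\bar B\log\bar B]\to0 .
\]
Let $\theta,\theta'$ be independent draws from $\pi_{n,1}(\cdot\,|\,X^n)$. This posterior is absolutely continuous with respect to $\pi$, so $U(\theta)\ne U(\theta')$ almost surely. Their indices $i$ therefore differ with probability tending to one. Hence
\[
\E_z\E_FM_z^2=\E\,[B_z(\theta,X^n)B_z(\theta',X^n)]\to1 .
\]
Since $\E_F[M_z\log M_z]\le\E_FM_z^2-1$, the average of \eqref{rough} over $z$ is at least $n\kappa-o(1)$. \qed

\subsection{Proof of Theorem~\ref{t3}}

Write $\alpha=\alpha_n$ and $N\equiv n\alpha$. Then $N\to\infty$ and $\limsup\alpha<1$. Define
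\[
C(t)\equiv\frac p2\log\frac t{2\pi e}+\int\pi(\theta)\log\frac{|V_\theta|^{1/2}}{\pi(\theta)}\,d\theta .
\]
Then $C(n)-C(N)=L_n$, and $I_n(F)=C(n)+o(1)$ by Lemma~\ref{l5}.

\medskip\noindent\textbf{Step 1: the $\alpha$-posterior.} Take any $G_n\in\cG(\kappa_n)$, and let $\Lambda_n$ be as in Lemma~\ref{l3} with $\pi_n=\pi$. The decomposition \eqref{idA} with $\nu=\pi$ gives
\[
S_n(\pi_{n,\alpha},G_n)=\frac p2\log\frac N{2\pi}-\frac{\alpha p}2-N\,d(G_n)-\E_{G_n}\Lambda_n(g_{\theta,\gamma}).
\]
Our choice of $\alpha$ makes $\alpha p/2+N\kappa_n=p/2$.

Every subsequence has a further subsequence along which $\E_{G_n}[\KL(g_{\theta,\gamma}\|f_\theta)\,|\,\theta]\to0$ for $\pi$-almost every $\theta$. At such a $\theta$, $g_{\theta,\gamma}$ tends to $f_\theta$ in total variation, in conditional probability. The two assertions of Lemma~\ref{l3} then give
\[
\limsup\E_{G_n}[\Lambda_n(g_{\theta,\gamma})\,|\,\theta]\le\log\{\pi(\theta)/|V_\theta|^{1/2}\}.
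\]
Since $\Lambda_n$ is bounded above, Fatou's lemma yields
\begin{equation}\label{ach}
W_n(\pi_{n,\alpha},\kappa_n)\ge C(N)-o(1).
\end{equation}
By \eqref{gain}, it follows that $R_n(\pi_{n,\alpha},\kappa_n,\delta_n)\le L_n+\delta_n+o(1)$.

\medskip\noindent\textbf{Step 2: all other reports.} Let $G_{n,w}$ and their mixture $G_n^*$ be as in Lemma~\ref{l5}. The meaning of ``sufficiently slowly'' is that $\delta_n\ge\sup_w|I_n(G_{n,w})-I_n(F)|$. Since $S_n(q,G_n^*)$ is the average of $S_n(q,G_{n,w})$ over $w$, every report satisfies
\begin{equation}\label{conv}
W_n(q,\kappa_n)\le S_n(q,G_n^*),\qquad R_n(q,\kappa_n,\delta_n)\ge C(n)-S_n(q,G^*_n)-o(1).
\end{equation}
By Lemmas~\ref{l4} and~\ref{l5}(c),
\begin{equation}\label{Istar}
S_n(q,G_n^*)\le I_n(G_n^*)\le C(N)+o(1).
\end{equation}
This proves (i) and (ii). Using the second bound of Lemma~\ref{l4} in \eqref{conv} proves (iv).

\medskip\noindent\textbf{Step 3: uniqueness.} If $q_n$ attains either value, then \eqref{conv} gives $S_n(q_n,G_n^*)\ge C(N)-o(1)$. Hence $r_n(q_n,G_n^*)\to0$ by \eqref{gain} and \eqref{Istar}. The same is true of $\pi_{n,\alpha}$. By Pinsker's inequality and the triangle inequality, $\E_{G_n^*}d_{\rm TV}(q_n,\pi_{n,\alpha})\to0$. Lemma~\ref{l5}(d) allows us to replace $G_n^*$ by $F$. \qed

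\subsection{Proof of Theorem~\ref{t4}}

The claim about mixtures follows from $q_n\ge\omega_j\pi_{n,\alpha_{n,j}}$ and Theorem~\ref{t3}(i).

For the other claim, let $G_j^*$ be the mixture of Lemma~\ref{l5} at level $\kappa_{n,j}$. By \eqref{ach} and \eqref{Istar}, $D_{n,j}(q_n)\ge r_n(q_n,G_j^*)-o(1)$.

On the compact set $K$ of Appendix~\ref{aC}, the Hellinger and Euclidean distances are equivalent. A model of finite Hellinger metric dimension has an estimator with squared Hellinger risk $O(1/n)$ \citep{Bir83}. So there is an estimator $\hat\theta$ that is $\sqrt n$-consistent uniformly over $\{f_t:t\in K\}$. By Lemma~\ref{l5}(e), under $G_j^*$ the distance $\|\hat\theta-\theta\|$ is $O_P(\kappa_{n,j}^{1/2})$. For $j\ge2$ it has exactly this order in probability, because $n\kappa_{n,j}\to\infty$.

Let $t_0=0$, $t_k=\infty$, and $t_j=(\kappa_{n,j}\kappa_{n,j+1})^{1/4}$ otherwise. The disjoint events $E_j\equiv\{t_{j-1}\le\|\hat\theta-\theta\|<t_j\}$ then satisfy $P_j\equiv G_j^*(E_j)\to1$. Let $Q_j$ be the probability of $E_j$ when $X^n$ is drawn from $G_j^*$ and $\theta$ from $q_n(\cdot\,|\,X^n)$. By Lemma~\ref{l5}(d), $\sum_jQ_j\le1+o(1)$. Data processing gives $r_n(q_n,G_j^*)\ge P_j\log(1/Q_j)-o(1)$. Therefore
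\[
e^{-D_{n,j}(q_n)}\le(1+o(1))\,Q_j^{P_j}\le Q_j+o(1),
\]
and summing over $j$ completes the proof. \qed

\section{Technical Work for the Illustrative Examples}\label{aB}

Let $g$ have coordinate means $m_j$ and variances $v_j$. The maximum entropy property of the normal law gives
\begin{equation}\label{me}
\KL\big(g\,\|\,\mathcal N(\theta,I_p)\big)\ge\frac12\sum_j\big\{(m_j-\theta_j)^2+v_j-1-\log v_j\big\},
\end{equation}
with equality if $g$ is normal with independent coordinates.

\subsection{Verification for Section~\ref{s52}}

For all $v>0$ we have $v/n\le v-1-\log v+\log\frac n{n-1}$. So \eqref{me} gives $\E_G\|\bar X-\theta\|^2\le pw$ for all $G\in\cG(\kappa)$. The gain of $\mathcal N(\bar X,wI_p)$ is therefore at least $\frac p2\log(\tau^2/w)$.

For the converse, put $c=1-w/\tau^2$. Draw $\gamma\sim\mathcal N(0,(cw-\frac1{n-1})I_p)$ independently of $\theta$, and let $g_{\theta,\gamma}=\mathcal N(c\theta+\gamma,\frac n{n-1}I_p)$. This model has size
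\[
\frac p2\Big\{(1-c)^2\tau^2+cw-\log\frac n{n-1}\Big\}=\kappa .
\]
Under it, $\bar X$ is sufficient and $\bar X\,|\,\theta\sim\mathcal N(c\theta,cwI_p)$. The true posterior is thus $\mathcal N(\bar X,wI_p)$, and the information is $\frac p2\log(\tau^2/w)$. By \eqref{gain}, no report gains more.

\subsection{Verification for Section~\ref{s53}}

Write $\bar X=(\bar X_1,\bar X_2)$. The posterior under $G^*$ is $q^*=\mathcal N((\bar X_1,\frac34\bar X_2),\diag(2,\frac{27}{16}))$. By \eqref{me}, up to terms that do not depend on $g$, the quantity $\E_{g^2}\ell_{q^*}+\frac12\KL(g\|f_\theta)$ is at least
\[
\Big(\frac{v_1}8-\frac{\log v_1}4\Big)+\Big(\frac{v_2}6-\frac{\log v_2}4\Big)+\frac{(m_2-\theta_2/3)^2}{12}.
\]
The density $g_\theta$ of $G^*$ minimizes this bound and attains it. Hence $S_2(q^*,G)\ge S_2(q^*,G^*)=I_2(G^*)$ for all $G\in\cG(\kappa)$. It follows that $W_2(\kappa)=I_2(G^*)$, and that $W_2(q,\kappa)\le W_2(\kappa)-r_2(q,G^*)$ for every $q$.

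Suppose that $r_2(q_k,G^*)\to0$ for some $\alpha_k$-posteriors $q_k$. By Pinsker's inequality, a subsequence converges almost everywhere to $q^*$. Consider the cross ratio
\[
\log\frac{q(\theta\,|\,x)\,q(\theta'\,|\,x')}{q(\theta'\,|\,x)\,q(\theta\,|\,x')}.
\]
It equals $2\alpha_k(\theta-\theta')^\top(\bar x-\bar x')$ for $q_k$, and $2(\theta-\theta')^\top\diag(\frac14,\frac29)(\bar x-\bar x')$ for $q^*$. The former cannot converge almost everywhere to the latter.

\section{Technical Lemmas}\label{aC}

In Lemmas~\ref{l1} and~\ref{l2}, a report $q$ has the guarantee $(s,a)$, and the notation is that of the proof of Theorem~\ref{t1}.

\begin{lemma}\label{l1}
Inequality \eqref{kraft} holds.
\end{lemma}

\begin{proof}
Fix $\theta$ with $A_m(\theta)>0$, and let $g\equiv f_\theta^\alpha m^{1-\alpha}/A_m(\theta)$. Direct calculation gives
\begin{equation}\label{geo}
(1-\alpha)\KL(g\|m)+\alpha\KL(g\|f_\theta)=-\log A_m(\theta),
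\end{equation}
and both divergences are finite. By \eqref{DV} and \eqref{guar},
\[
\log\E_{m^n}e^{\ell_q(\theta,X^n)}\ge s(\theta)-an\KL(g\|f_\theta)-n\KL(g\|m)=s(\theta)+n(1+a)\log A_m(\theta).
\]
Exponentiate, integrate against $\pi$, and use $\int e^{\ell_q}\pi\,d\theta\le1$.
\end{proof}

\begin{lemma}\label{l2}
For every $v\ge0$, $\int Z_v^{1/\beta}dx^n\le\int v\pi\,d\theta$.
\end{lemma}

\begin{proof}
Let $M$ be any density on $\mathcal X^n$, and factor it as $\prod_im_i(x_i\,|\,x^{i-1})$. Write $A_i\equiv A_{m_i(\cdot|x^{i-1})}(\theta)$, and define
\[
u(\theta,x^n)\equiv e^{s(\theta)}\prod_{i=1}^nA_i^{1+a},\qquad
Q(\theta,x^n)\equiv\prod_{i=1}^n\frac{f_\theta(x_i)^\alpha\,m_i(x_i\,|\,x^{i-1})^{1-\alpha}}{A_i},
\]
where a factor with $A_i=0$ is zero. Integrating successively over $x_n,\dots,x_1$ shows that $\int Q\,dx^n\le1$ for every $\theta$. For every $x^n$, H\"older's inequality and Lemma~\ref{l1} give
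\[
\int u\,\pi\,d\theta\le\prod_{i=1}^n\Big(\int e^sA_i^{n(1+a)}\pi\,d\theta\Big)^{1/n}\le1 .
\]
The definitions imply $e^s(f_\theta^n)^aM^2=Q^{1+a}\,uM$ almost everywhere. Take the root of order $2+a$, multiply by $v^\beta\pi$ and integrate:
\[
\int Z_vM^{1-\beta}dx^n=\iint(vQ)^\beta\,Q^{\frac1{2+a}}\,(uM)^{\frac1{2+a}}\,\pi\,d\theta\,dx^n\le\Big(\int v\pi\Big)^\beta .
\]
The last step is H\"older's inequality, since $\beta+2/(2+a)=1$. The supremum of the left side over densities $M$ is the $L^{1/\beta}$ norm of $Z_v$.
\end{proof}

From now on Assumption~\ref{A1} holds, and $K\subset\Theta$ is a compact neighborhood of the support of $\pi$. By compactness, injectivity and nonsingularity of $V_\theta$, the distances $H(f_\theta,f_{\theta'})$ and $\|\theta-\theta'\|$ are equivalent on $K$.

\begin{lemma}\label{l3}
Let $\alpha=\alpha_n\le\bar\alpha<1$ and $N\equiv n\alpha\to\infty$. Let $\pi_n$ be densities supported in $K$ that converge uniformly to $\pi$. For a density $g$ on $\mathcal X$ define
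\[
\Lambda_n(g)\equiv\E_{g^n}\log\int\Big(\frac{f_\theta^n}{g^n}\Big)^\alpha\pi_n(\theta)\,d\theta+\frac p2\log\frac N{2\pi}-\frac{\alpha p}2 .
\]
Then $\Lambda_n(g)$ is bounded above, uniformly in $g$ and in large $n$. If $g_n\to f_{\theta_0}$ in total variation and $\pi(\theta_0)>0$, then $\limsup\Lambda_n(g_n)\le\log\{\pi(\theta_0)/|V_{\theta_0}|^{1/2}\}$.
\end{lemma}

\begin{proof}
\textbf{Step 1: a Gaussian envelope.} Let $\eta(\theta)\equiv1-\int f_\theta^\alpha g^{1-\alpha}$. For $\alpha\le1/2$, the arithmetic--geometric mean inequality gives $f^\alpha g^{1-\alpha}\le(1-2\alpha)g+2\alpha\sqrt{fg}$. With the symmetric bound for $\alpha\ge1/2$, we obtain $\eta(\theta)\ge\alpha(1-\bar\alpha)H^2(f_\theta,g)$.

Let $\theta_n$ minimize $H(f_\theta,g)$ over $K$. Then $H(f_\theta,g)\ge H(f_\theta,f_{\theta_n})/2$ on $K$. So there is $c>0$, independent of $g$ and $n$, such that
\begin{equation}\label{env}
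\E_{g^n}(f_\theta^n/g^n)^\alpha=(1-\eta(\theta))^n\le e^{-cN\|\theta-\theta_n\|^2},\qquad\theta\in K .
\end{equation}
Jensen's inequality now gives the uniform bound.

\medskip\noindent\textbf{Step 2: a sharper use of Jensen's inequality.} Let $g=g_n\to f_{\theta_0}$, so that $\theta_n\to\theta_0$. Choose a bounded $\psi:\mathcal X\to\R^p$ with mean zero and identity covariance under $f_{\theta_0}$, and write $\mu(g)\equiv\int\psi g$. The map $\theta\mapsto\mu(f_\theta)$ is continuously differentiable. Its derivative $B$ at $\theta_0$ is the covariance of $\psi$ with the score. By taking $\psi$ close to the standardized score in $L^2(f_{\theta_0})$, we can make $|B|$ arbitrarily close to $|V_{\theta_0}|^{1/2}$.

Let $Y\equiv n^{-1/2}\sum_i\{\psi(X_i)-\mu(g)\}$, so that $\E_{g^n}\|Y\|^2\to p$. For $\theta=\theta_n+h/\sqrt N$ put
\[
u_n(h)\equiv\E_{g^n}\big[(f_\theta^n/g^n)^\alpha e^{-\alpha\|Y\|^2/2}\big].
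\]
Subtracting $\alpha\|Y\|^2/2$ before applying Jensen's inequality gives
\begin{equation}\label{jen}
\Lambda_n(g)\le\log\Big\{(2\pi)^{-p/2}\int u_n(h)\,\pi_n(\theta_n+h/\sqrt N)\,dh\Big\}+o(1).
\end{equation}

\medskip\noindent\textbf{Step 3: the integrand.} Fix $h$, and let $e_n\equiv\sqrt N\{\mu(f_\theta)-\mu(g)\}$. We claim that
\begin{equation}\label{pt}
u_n(h)\le(1+\alpha)^{-p/2}\exp\Big\{-\frac{\|e_n\|^2}{2(1+\alpha)}\Big\}+o(1).
\end{equation}
If $n\eta\to\infty$ then $u_n(h)\to0$. Passing to subsequences, we may therefore assume that $\eta=O(1/n)$.

Let $\tilde g\equiv f_\theta^\alpha g^{1-\alpha}/(1-\eta)$, so that $u_n(h)=(1-\eta)^n\,\E_{\tilde g^n}e^{-\alpha\|Y\|^2/2}$. The function $(1-\alpha)g+\alpha f_\theta-(1-\eta)\tilde g$ is nonnegative and has integral $\eta$. Hence $\tilde g\to f_{\theta_0}$ in total variation, and $\mu(\tilde g)=(1-\alpha)\mu(g)+\alpha\mu(f_\theta)+O(1/n)$. Consequently
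\[
\sqrt n\{\mu(\tilde g)-\mu(g)\}=\sqrt\alpha\,e_n+o(1),\qquad
\sqrt N\{\mu(\tilde g)-\mu(f_\theta)\}=-(1-\alpha)e_n+o(1).
\]
For any densities $P,P'$ tending to $f_{\theta_0}$, apply \eqref{DV} to $u=\{\mu(P)-\mu(P')\}^\top\psi$. This gives $\KL(P\|P')\ge(\frac12-o(1))\|\mu(P)-\mu(P')\|^2$. By the identity \eqref{geo},
\[
-n\log(1-\eta)\ge\big(\tfrac12-o(1)\big)\Big\{(1-\alpha)\|\sqrt\alpha\,e_n+o(1)\|^2+\|(1-\alpha)e_n+o(1)\|^2\Big\}.
\]
So $e_n$ is bounded, and $(1-\eta)^n\le\exp\{-(1-\alpha)\|e_n\|^2/2\}+o(1)$.

Under $\tilde g^n$, the vector $Y-\sqrt\alpha\,e_n$ converges in law to $\mathcal N(0,I_p)$, by the central limit theorem for bounded triangular arrays. Therefore
\[
\E_{\tilde g^n}e^{-\alpha\|Y\|^2/2}=(1+\alpha)^{-p/2}\exp\Big\{-\frac{\alpha^2\|e_n\|^2}{2(1+\alpha)}\Big\}+o(1).
\]
Since $1-\alpha+\alpha^2/(1+\alpha)=1/(1+\alpha)$, this proves \eqref{pt}.

\medskip\noindent\textbf{Step 4: integration.} We have $e_n=Bh+b_n+o(1)$, where $b_n\equiv\sqrt N\{\mu(f_{\theta_n})-\mu(g)\}$ does not depend on $h$. So \eqref{pt} holds with $Bh+b_n$ in place of $e_n$. The resulting Gaussian function of $h$ has integral $(2\pi)^{p/2}/|B|$, whatever the value of $b_n$.

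Subtract $\pi(\theta_0)$ times this function from the integrand in \eqref{jen}. The positive part of the difference tends to zero pointwise, and by \eqref{env} it is dominated by a multiple of $e^{-c\|h\|^2}$. Hence $\limsup\Lambda_n(g_n)\le\log\{\pi(\theta_0)/|B|\}$. Finally let $|B|\to|V_{\theta_0}|^{1/2}$.
\end{proof}

\begin{lemma}\label{l4}
Let $G_n$ have prior $\pi$, and let $g_n(\cdot\,|\,\theta)$ be the density of $X^n$ given $\theta$. Suppose that $\theta\mapsto\sqrt{g_n(\cdot\,|\,\theta)}$ is locally Lipschitz into $L^2$ near the support of $\pi$. Suppose also that, for some $N\to\infty$, all $\theta$ in this support and all $v\in\R^p$,
\begin{equation}\label{fish}
\limsup_{t\to0}\,4t^{-2}H^2\big(g_n(\cdot\,|\,\theta+tv),g_n(\cdot\,|\,\theta)\big)\le N\,v^\top V_\theta v .
\end{equation}
Then $I_n(G_n)\le C(N)+o(1)$. Moreover, $S_n(q,G_n)\le C(N)-\Delta_{\rm MF}+o(1)$ uniformly over reports with independent coordinates.
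\end{lemma}

\begin{proof}
Write $\mathsf h$ for differential entropy, and $\mathcal J(\varrho)\equiv4\int\nabla\sqrt\varrho\,\nabla\sqrt\varrho^{\,\top}$. We use Stam's inequality \citep{Sta59,DCT91}: a compactly supported density $\varrho$ on $\R^p$ whose square root has a square-integrable weak gradient satisfies
\[
\mathsf h(\varrho)\ge\frac p2\log(2\pi e)-\frac12\log|\mathcal J(\varrho)| .
\]

Fix $\varepsilon>0$. Choose finitely many smooth functions $\chi_j\ge0$ with $\sum_j\chi_j^2=1$ on the support of $\pi$, and matrices $V_j$ with $(1+\varepsilon)^{-1}V_j\preceq V_\theta\preceq V_j$ on the support of $\chi_j$. Given $(\theta,X^n)$, draw a label $j$ with probability $\chi_j^2(\theta)$. Given the label, $\theta$ has density $\pi_j\propto\chi_j^2\pi$.

The function $u\equiv\sqrt{\pi_jg_n}$ is a Lipschitz, compactly supported map from $\R^p$ to $L^2(dx^n)$. It therefore has a square-integrable weak gradient in $\theta$. The cross term in $\nabla u\nabla u^\top$ integrates to zero because $\int g_n\,dx^n=1$. Thus
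\[
\mathcal J_j\equiv4\iint\nabla u\,\nabla u^\top\preceq\mathcal J(\pi_j)+NV_j=(1+o(1))NV_j .
\]
The matrix $\mathcal J_j$ is the expected value of $\mathcal J$ at the posterior of $\theta$ given $X^n$ and the label $j$. Conditioning reduces entropy, and $\log|\cdot|$ is concave. Hence
\[
\mathsf h(\theta\,|\,X^n)\ge\frac p2\log\frac{2\pi e}N-\frac12\int\pi\log|V_\theta|-\frac p2\log(1+\varepsilon)-o(1).
\]
Since $I_n(G_n)=\mathsf h(\pi)-\mathsf h(\theta\,|\,X^n)$ and $\varepsilon$ is arbitrary, the first bound follows.

For the second bound, note that translating $\theta$ by $tv$ with $v_i=1$ translates $\theta_i$ by $t$, and that marginalization reduces Hellinger distance. So the expected Fisher information of the marginal posterior of $\theta_i$ is at most $\min_{v_i=1}v^\top\mathcal J_jv=1/(\mathcal J_j^{-1})_{ii}$. The same argument in dimension one gives
\[
\mathsf h(\theta_i\,|\,X^n)\ge\frac12\log\frac{2\pi e}N+\frac12\int\pi\log(V_\theta^{-1})_{ii}-o(1).
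\]
A report with independent coordinates has gain at most $\mathsf h(\pi)-\sum_i\mathsf h(\theta_i\,|\,X^n)$.
\end{proof}

\begin{lemma}\label{l5}
We have $I_n(F)=C(n)+o(1)$. Let $\kappa_n$ and $\alpha=\alpha_n$ be as in Theorem~\ref{t3}, and let $N=n\alpha$. For large $n$ there are diffeomorphisms $T_w$ of $\R^p$, indexed by a random variable $w$, with the following properties. Let $G_{n,w}$ have prior $\pi$ and densities $f_{T_w(\theta)}$, and let $G_n^*$ be the mixture over $w$.
\begin{enumerate}
\item[(a)] Every $G_{n,w}$ belongs to $\cG(\kappa_n)$, and hence so does $G_n^*$.
\item[(b)] $\sup_w|I_n(G_{n,w})-C(n)|\to0$.
\item[(c)] $G_n^*$ satisfies the conditions of Lemma~\ref{l4} with $(1+o(1))N$ in place of $N$.
\item[(d)] The total variation distance between the laws of $X^n$ under $G_n^*$ and $F$ tends to zero.
\item[(e)] Under $G_n^*$, the ratio $\|T_w(\theta)-\theta\|/\sqrt{\kappa_n}$ and its reciprocal are bounded in probability.
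\end{enumerate}
\end{lemma}

\begin{proof}
We fix a small $\varepsilon>0$ and prove the lemma with an additional factor $1+O(\varepsilon)$ in (c), and with bounds in (e) that do not depend on $\varepsilon$. Letting $\varepsilon\to0$ slowly with $n$ then gives the statement. The shift $T_w(\theta)-\theta$ will be nearly Gaussian at each $\theta$. It will also oscillate in $\theta$, so that every single $w$ respects the budget.

\medskip\noindent\textbf{Step 1: construction.} Let $\lambda$ be a density supported in $[-\varepsilon,\varepsilon]$ with a smooth square root. There is a smooth function $\zeta$ of period one, with $\int_0^1\zeta^2=1$, that has the following property. If $U$ is uniform on $[0,1]$ and $\xi\sim\lambda$ is independent of $U$, then the density $\varphi$ of $\zeta(U)+\xi$ has $\mathcal J(\varphi)\le1+\varepsilon$.

To see this, take such functions $\zeta_k$ converging in $L^2[0,1]$ to the standard normal quantile function, and let $P_k$ be the law of $\zeta_k(U)$. Then $\varphi_k=P_k*\lambda$ and its derivative converge pointwise to those of $\mathcal N(0,1)*\lambda$, whose Fisher information is at most one. By the Cauchy--Schwarz inequality, $\varphi_k'^2/\varphi_k\le P_k*(\lambda'^2/\lambda)$. The right side converges pointwise and has the same integral as its limit. So generalized dominated convergence gives $\limsup\mathcal J(\varphi_k)\le1$. The same inequality shows that $\sqrt{\varphi_k}$ is Lipschitz.

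Let $w=(U_i,\xi_i)_{i\le p}$ consist of independent copies of $(U,\xi)$. Define $z_w(\theta)\in\R^p$ by
\[
z_w(\theta)_i\equiv\zeta(U_i+m\theta_1)+\xi_i .
\]
By the Riemann--Lebesgue lemma, we can fix $m$ so large that $\int\|z_w\|^2\pi\le p(1+2\varepsilon)^2$ for every $w$. Choose a smooth, compactly supported matrix function $A$ with
\[
(1-6\varepsilon)I_p\preceq A(\theta)^\top V_\theta A(\theta)\preceq(1-5\varepsilon)I_p\qquad\text{on }K .
\]
Finally, set
\[
\sigma^2\equiv2\kappa_n/p,\qquad T_w(\theta)\equiv\theta+\sigma A(\theta)z_w(\theta).
\]
As $n\to\infty$, $T_w$ tends to the identity in $C^1$, uniformly in $w$. It is thus a diffeomorphism for large $n$. The density $\pi_n$ of $T_w(\theta)$ is then supported in $K$ and tends to $\pi$ uniformly, also in $w$. This proves (d).

By Assumption~\ref{A1}, for large $n$,
\[
d(G_{n,w})\le\kappa_n\{(1-5\varepsilon)(1+2\varepsilon)^2+o(1)\}\le\kappa_n ,
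\]
which is (a). Given $\theta$, the coordinates of $z_w(\theta)$ are i.i.d.\ with density $\varphi$. This density has second moment at most $(1+\varepsilon)^2$ and is bounded by $\mathcal J(\varphi)^{1/2}$. This gives (e).

\medskip\noindent\textbf{Step 2: proof of (b).} Take any sequence $w_n$. The Fisher information of $\theta\mapsto f^n_{T_w(\theta)}$ is at most $(1+o(1))nV_\theta$, so Lemma~\ref{l4} gives $I_n(G_{n,w})\le C(n)+o(1)$.

Since $T_w$ is a bijection, $I_n(G_{n,w})$ is also the expected information of the likelihood $f_\theta$ under the prior $\pi_n$. It is therefore at least the gain of the $\alpha_0$-posterior in that model, for any fixed $\alpha_0<1$. By Lemma~\ref{l3} with power $\alpha_0$ and Fatou's lemma, this gain is
\[
\frac p2\log\frac{n\alpha_0}{2\pi}-\frac{\alpha_0p}2-\int\Lambda_n(f_\theta)\,\pi_n(\theta)\,d\theta\ \ge\ C(n)+\frac p2(\log\alpha_0+1-\alpha_0)-o(1).
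\]
Let $\alpha_0\uparrow1$. The same argument with $T_w$ equal to the identity gives $I_n(F)=C(n)+o(1)$.

\medskip\noindent\textbf{Step 3: proof of (c).} Let $k(\cdot\,|\,\theta)$ be the density of $\sigma A(\theta)z_w(\theta)$. We split a displacement $tv$ of the parameter between the likelihood and the shift. After a change of variables, the density of the sample under $G_n^*$ satisfies
\[
g_n(\cdot\,|\,\theta+tv)=\int f^n_{\theta+b+\alpha tv}\ k_t(b)\,db,\qquad k_t(b)\equiv k\big(b-(1-\alpha)tv\,\big|\,\theta+tv\big).
\]
Compare the joint laws of $(b,X^n)$ at $t$ and at $0$, and use $H^2(f^n,f'^n)\le nH^2(f,f')$. This gives
\[
H^2\big(g_n(\cdot\,|\,\theta+tv),g_n(\cdot\,|\,\theta)\big)\le H^2(k_t,k_0)+n\sup_{\|b\|\le C_\varepsilon\sigma}H^2(f_{\theta+b+\alpha tv},f_{\theta+b}),
\]
where $C_\varepsilon$ denotes constants that do not depend on $n$.

The density $k_t$ differs from $k_0$ by a translation and by a change of $A$. The change of $A$ contributes at most $C_\varepsilon\|tv\|$ to the Hellinger distance. This is because that distance is scale invariant, and $\sqrt\varphi$ is Lipschitz with compact support. The translation contributes at most
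\[
\frac{(1-\alpha)\sqrt{1+\varepsilon}}{2\sigma}\,\|A(\theta)^{-1}tv\| ,
\]
and $\|A(\theta)^{-1}v\|^2\le v^\top V_\theta v/(1-6\varepsilon)$. These bounds give the Lipschitz property.

Since $\alpha=1/(1+n\sigma^2)$, we have $(1-\alpha)^2/\sigma^2=(1-\alpha)N$ and $n\alpha^2=\alpha N$. The left side of \eqref{fish} is therefore at most
\[
\Big[\big\{(1+O(\varepsilon))(1-\alpha)N\,v^\top V_\theta v\big\}^{1/2}+C_\varepsilon\|v\|\Big]^2+(1+o(1))\,\alpha N\,v^\top V_\theta v .
\]
As $N\to\infty$, this is at most $(1+O(\varepsilon)+o(1))\,N\,v^\top V_\theta v$, uniformly on the support of $\pi$.
\end{proof}

\end{document}
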